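# Distributed convex semi-infinite programming with few rounds and few maximizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a convex semi-infinite program whose objective is split among the nodes of a time-varying network. To reach accuracy $\varepsilon$, the method of Aravind, Chatterjee and Cherukuri uses $O(\varepsilon^{-2})$ communication rounds, and every node performs $O(\varepsilon^{-2})$ global maximizations of the constraint over its index set. We give an algorithm that reaches suboptimality $\varepsilon$ and constraint violation $\delta$ with $O(\tau/\varepsilon)$ rounds, where $\tau$ is the mixing time, and $O(\varepsilon^{-2})$ subgradients per node. If the constraint has smoothness $\alpha$ in an $m$-dimensional index, the whole network performs only $\widetilde O(\delta^{-2m/(m+2\alpha)})$ maximizations. If it is polynomial in the index, polylogarithmically many suffice. These bounds need no Slater point and do not depend on the number of decision variables. Lower bounds for deterministic algorithms show that all three exponents are optimal.

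## 1. Introduction

A semi-infinite program (SIP) imposes an inequality $f(x,u)\le0$ for every $u$ in an infinite index set $\mathbb U$. Such problems arise in robust control and robust optimization, and they become network problems when the costs belong to different agents. Two operations are then expensive. One is communication. The other is the maximization of $f(x,\cdot)$ over $\mathbb U$, which is in general a nonconcave global problem.

Aravind, Chatterjee and Cherukuri [1, Theorem 12] analyze a distributed alternating gradient method under Slater's condition. Each iteration uses one round and, at every node, one subgradient and boundedly many maximizations. After $K$ iterations, the suboptimality and the violation are $O(1/\sqrt K)$. This article lowers the order of both expensive counts and keeps the order of the subgradient count.

### 1.1. Related works

The relevant literature falls into three groups.

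*Distributed SIPs.* Apart from [1], existing methods mainly exchange cutting planes or surfaces [2, 3], or sample the index set [4]. The guarantees in [2, 4] are asymptotic or probabilistic, and the rate in [3] is described in [1] as comparable to its own.

*Communication-efficient methods.* Without functional constraints, $O(1/\varepsilon)$ rounds and $O(\varepsilon^{-2})$ subgradients suffice on static networks [5, 6] and on time-varying ones [7]. Conic and affine constraints are treated in [8, 9]. With a Slater margin $\sigma$, one can apply [7] to an exact penalty. This takes order $1/(\sigma\varepsilon)$ rounds and order $(\sigma\varepsilon)^{-2}$ maximizations at every node. Our round count does not depend on the constraint, although our mixing time can exceed the spectral parameter of [7] by a logarithm of the network size.

*Centralized constraint generation.* Switching and separation methods [10, 11, 12] have dimension-free bounds that are quadratic in the inverse accuracy. Grids and the exchange method [13] use up to order $\delta^{-m}$ indices for constraints that are Lipschitz in $u$. Cutting-plane bounds [14] grow with the number of variables. For linear feasibility problems, the second-order perceptron [15] improves on the quadratic bound when the normals lie near a low-dimensional subspace. We obtain an improvement of this kind for nonlinear convex constraints, with a distributed objective and without extra rounds beyond a constant factor.

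### 1.2. Contributions

The table gives the cost of suboptimality and violation $\varepsilon$, omitting network and problem constants.

| Method | Rounds | Subgradients per node | Maximizations |
|---|---|---|---|
| [1] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ per node |
| Algorithm 2, no regularity in $u$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ in total |
| Algorithm 1, smoothness $\alpha$ in $u$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2m/(m+2\alpha)}\log^2(1/\varepsilon)$ in total |
| Algorithm 1, polynomial in $u$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\log^2(1/\varepsilon)$ in total |

Algorithm 1 is the main contribution. Like an exchange method, it solves finitely constrained convex subproblems. It rests on two devices:

- A determinant barrier is built from functions of the *index*. Every violated constraint then yields progress that is independent of the number of variables.
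- Iterations run unchecked in blocks and are rolled back when necessary. The number of maximizations can therefore be far smaller than the number of iterations.

Algorithm 2 is a simpler variant that uses only the local operations of [1].

Several ingredients are borrowed. The outer iteration follows primal-dual extrapolation [16, 17] with local steps as in communication sliding [5]. We also use higher-order dynamic consensus [18], dual averaging [19], and a treatment of points outside the domain similar to [20]. The barrier is inspired by the volumetric barrier [14] and by determinant swaps for barycentric spanners [21]. The lower bounds adapt the resisting oracles and chains of [22, 23].

### 1.3. Organization

Section 2 fixes the model. Section 3 presents and analyzes the algorithms. Section 4 treats smooth index dependence and proves the lower bounds.

### 1.4. Notation

Norms are Euclidean, $P_{\mathbb X}$ is the projection onto $\mathbb X$, and $[V]=\{1,\dots,V\}$. The $V\times V$ matrix $\Pi$ has all entries equal to $1/V$. The symbol $\widetilde O$ hides logarithms of $1/\varepsilon$ and $1/\delta$.

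## 2. Problem statement

There are $V$ nodes. In round $t$, node $i$ receives a message from node $j$ if $A^t_{ij}>0$.

**Assumption 1 (Mixing).** The matrices $A^t$ are doubly stochastic. The nodes know an integer $\tau$ such that every entry of $A^{t+\tau-1}\cdots A^t-\Pi$ has modulus at most $1/(2V)$, for every $t$.

These products are entrywise positive, so any node can flood a message to all others in $\tau$ rounds. The networks of [1] are covered once the weights are made lazy.

**Lemma 2 (Joint connectivity implies mixing).** Suppose that the $A^t$ are doubly stochastic, that their positive entries are at least $a$, and that any $T$ consecutive graphs have a strongly connected union. Then the matrices $(I+A^t)/2$ satisfy Assumption 1 with $\tau=2T\lceil 8V^2/a\rceil$.

*Proof.* Let $W(p)=\|p-\Pi p\|^2$. We use [24, Lemma 4], which concerns $T$ doubly stochastic matrices with positive diagonals, positive entries at least $\eta$, and a strongly connected union graph. It states that applying them reduces $W(p)$ by at least $\frac\eta2\sum_i(p_{(i)}-p_{(i+1)})^2$, where the $p_{(i)}$ are the sorted entries.

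For a probability vector, $W(p)\le\max_ip_i-\min_ip_i$. With $\eta=a/2$, the reduction is thus at least $aW(p)^2/(4V)$, so $1/W$ increases by at least $a/(4V)$. After $\tau/2$ rounds, $W\le1/(2V)$. The same holds for the transposes in reverse order.

Split a product of length $\tau$ into halves $\Phi_2\Phi_1$. The rows of $\Phi_2-\Pi$ and the columns of $\Phi_1-\Pi$ have squared norm at most $1/(2V)$. Now apply Cauchy–Schwarz to $\Phi_2\Phi_1-\Pi=(\Phi_2-\Pi)(\Phi_1-\Pi)$. ∎

The problem is

$$
F^*=\min\Big\{F(x):=\frac1V\sum_{i=1}^VF_i(x)\ :\ x\in\mathbb X,\ \ g(x):=\max_{u\in\mathbb U}f(x,u)\le0\Big\}.\tag{1}
$$

Here $\mathbb X\subset\mathbb R^n$ is compact and convex with diameter $R$, and $\mathbb U\subset\mathbb R^m$ is compact. The function $F_i$ is convex and known only to node $i$. The function $f$ is continuous, and it is convex and differentiable in $x$. A *maximization* at $x$ returns $g(x)$ and a maximizing index.

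**Assumption 3 (Regularity of the data).** Problem (1) is feasible. At each point of $\mathbb X$, node $i$ can compute a subgradient of $F_i$ of norm at most $F_{\mathbb X}$. Moreover, $\|\nabla_xf\|\le G_{\mathbb X}$.

We rescale so that $R=F_{\mathbb X}=G_{\mathbb X}=1$. An *$(\varepsilon,\delta)$-solution* is a point $x\in\mathbb X$ with $F(x)\le F^*+\varepsilon$ and $g(x)\le\delta$. In the original units, the error in $\sum_iF_i$ is at most $\varepsilon VRF_{\mathbb X}$ and the violation is at most $\delta RG_{\mathbb X}$.

**Definition 4 (Index model).** An $(N,q,r)$-model consists of a partition $\mathbb U=\mathbb U_1\cup\dots\cup\mathbb U_N$ and, for each $j$, a linear space $\mathcal H_j$ of bounded functions on $\mathbb U_j$ of dimension $q_j\in[q]$, with the following property. For all $x,x'\in\mathbb X$ and each $j$, some $\varphi\in\mathcal H_j$ satisfies

$$
|f(x,u)-f(x',u)-\varphi(u)|\le r\|x-x'\|\qquad\text{for all }u\in\mathbb U_j.\tag{2}
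$$

Every problem has a $(1,1,1)$-model, obtained with $\varphi=0$. The algorithm uses the partition, the spaces and $r$, but never the approximants $\varphi$.

## 3. Distributed descent with delayed verification

### 3.1. The algorithm

Fix $K\in\mathbb N$, $\delta\in(0,1]$, a common point $z^0\in\mathbb X$, and an $(N,q,r)$-model. Set

$$
\mu=\frac1{2Nq\ln(10/\delta)},\qquad \frac1\kappa=\frac{25q}{\mu}+\frac{400q^2r^2}{\delta^2},\qquad M=\Big\lceil\frac5\kappa\Big\rceil,\qquad L=\Big\lceil\frac KM\Big\rceil.\tag{3}
$$

**Slopes.** For $y\in\mathbb R^n$, let $\zeta$ be the subgradient of $F_i$ computed at $P_{\mathbb X}y$. If $y\in\mathbb X$, put $\xi_i(y)=\zeta$. Otherwise put $\xi_i(y)=\zeta+(1-\langle\zeta,\eta\rangle)\eta$, where $\eta$ is the unit vector along $y-P_{\mathbb X}y$. In both cases $\|\xi_i(y)\|\le\sqrt2$.

**Records.** For $u\in\mathbb U_j$, let $b(u)\in\mathbb R^{q_j}$ list the values of a basis of $\mathcal H_j$. Scale the basis so that the supremum of $|\det(b(u_1),\dots,b(u_{q_j}))|$ over the cell is $1$.

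Node 1 keeps *records* $a=(u_a,\gamma_a)$. Each has a concave slack

$$s_a(x)=\delta/2+\gamma_a-f(x,u_a).$$

Initially, cell $j$ has $q_j$ records whose determinant has modulus at least $1/2$, with $\gamma_a=f(z^0,u_a)+1$. Their slacks lie in $[\delta/2,5/2]$ on $\mathbb X$. All later records have $\gamma_a=0$ and are called *cuts*. The compact convex set

$$\mathbb Y=\{x\in\mathbb X: s_a(x)\ge\delta/2\text{ for all records }a\}$$

always contains the feasible set of (1).

**Barrier.** For a $q_j$-tuple $S$ of records in cell $j$ with nonzero determinant, define on $\mathbb Y$

$$
\Gamma_S(x)=\ln\big|\det(b(u_a))_{a\in S}\big|-\sum_{a\in S}\ln s_a(x).
$$

Let $\Gamma_j$ be the maximum of $\Gamma_S$ over all such tuples, and put

$$\Psi(x)=\tfrac12\|x-z^0\|^2+\mu\sum_{j=1}^N\Gamma_j(x).$$

Each $\Gamma_j$ is convex and continuous, with $-q_j\ln5\le\Gamma_j\le q_j\ln(2/\delta)$. Thus $\Psi$ is $1$-strongly convex, and there is a constant $\Psi_{\max}$, independent of the cuts, such that

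$$\Psi_{\max}-1\le\Psi\le\Psi_{\max}\quad\text{on }\mathbb Y.\tag{4}$$

**Moves.** Node 1 also keeps a vector $D$. In iteration $k$, given a direction $d^k$, its trial points are

$$
y(h)=\arg\min_{y\in\mathbb Y}\Big\{\langle D+hd^k,y\rangle+\frac h2\|y-z^{k-1}\|^2+\Psi(y)\Big\},\qquad h\in[0,1],\tag{5}
$$

computed with the current $D$ and records. A *move of length $h$* visits $y=y(h)$ and replaces $D$ by $D+h(d^k+y-z^{k-1})$. By the optimality condition for (5), the visited point minimizes $\langle D,\cdot\rangle+\Psi$ over $\mathbb Y$ for the new $D$.

Write $\hat z^k=2z^{k-1}-z^{k-2}$ and $\bar z^k=\frac1k\sum_{l=1}^kz^l$.

> **Algorithm 1.** Initialize $z^{-1}=z^0$, $\;p_i^0=v_i^0=c_i^0=c_i^{-1}=D=0$, $\;k_0=0$ and $k=1$.
>
> 1. *Local descent.* Each node $i$ sets $w_0=p_i^{k-1}$ and computes, for $t=0,\dots,K-1$,
> $$\xi_t=\xi_i(\hat z^k+p_i^{k-1}-w_t),\qquad w_{t+1}=w_t+(\xi_t-w_t)/K.$$
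> It sets $p_i^k=\frac1K\sum_{t<K}w_t$ and $v_i^k=\frac1K\sum_{t<K}\xi_t$.
> 2. *Averaging.* Starting from $2c_i^{k-1}-c_i^{k-2}+v_i^k-v_i^{k-1}$, the nodes average with the network weights for $3\tau$ rounds. The result is $c_i^k$. Node 1 sets $d^k=(c_1^k-c_1^{k-1})/10$.
> 3. *Tentative move.* Node 1 makes a move of length $1$ and calls the visited point $z^k$.
> 4. *Verification,* performed only if $k=\min\{k_0+L,K\}$. Node 1 computes $g(\bar z^k)$. If it exceeds $\delta$, node 1 does the following.
>    - Find by bisection $l\in(k_0,k]$ such that $g(\bar z^l)>\delta$, and either $l-1=k_0$ or $g(\bar z^{l-1})\le\delta$.
>    - Reset $k\leftarrow l$, and restore $D$ to its value before Step 3 of that iteration.
>    - Recompute $z^k$ by the repair procedure.
>
>    In either case, set $k_0\leftarrow k$.
> 5. *Broadcast.* If $k_0=K$, node 1 floods the output $\bar z^K$. Otherwise it floods $(k,z^k)$, all variables with index above $k$ are discarded, and iteration $k+1$ begins.
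>
> **Repair.** Set $H=1$ and repeat the following.
>
> - If $g(y(H))\le\delta$, make a move of length $H$ and return $z^k=\sum hy$. The sum runs over the lengths and visited points of this repair.
> - Otherwise, take $h=0$ if $g(y(0))>\delta/2$. If not, find by bisection $h\in(0,H)$ with $\delta/2<g(y(h))\le\delta$. Make a move of length $h$, store the maximizing index at the visited point as a cut, and set $H\leftarrow H-h$.
>
> As soon as the $M$-th cut is stored, node 1 floods the output $\bar z^{k-1}$ and the algorithm halts.

*An informal description.* Step 1 compresses $K$ subgradients into one slope, and Step 2 delivers an estimate of the average slope to node 1. Step 3 moves against this slope using only the stored constraints. Once per block, Step 4 tests the running average against all of $\mathbb U$. A failed test costs at most one block of iterations and produces a cut. We will show that after $M$ cuts the objective value is already below $F^*$, which justifies halting.

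**Remark 5 (A first-order variant).** *Algorithm 2* keeps Steps 1 and 2 and uses no model, records or verification. Node 1 maintains a point $y$, initially $z^0$. In iteration $k$ it repeats the following $K$ times.

- While $g(y)>\delta$, take the Polyak step $y\leftarrow P_{\mathbb X}(y-g(y)\zeta/\|\zeta\|^2)$, where $\zeta=\nabla_xf(y,u)$ at a maximizer $u$.
- Mark $y$, and then set $y\leftarrow P_{\mathbb X}(y-(d^k+y-z^{k-1})/K)$.

It sets $z^k$ to the average of the $K$ marked points and floods it. The output is $\bar z^k$ for the first $k$ at which $k=K$ or the total number of Polyak steps is at least $8/\delta^2$. This alternation is the one used in [1].

**Remark 6 (Requirements).** Unlike [1], both algorithms use $\tau$ and a designated node. Only that node needs to know $f$. Messages contain $O(n)$ numbers, and Algorithm 2 stores $O(1)$ vectors per node. Algorithm 1 stores $O(L)$ vectors per node and solves (5) exactly. That program involves at most $Nq+M$ indices. We do not count the work of solving it.

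### 3.2. Convergence analysis

Assumptions 1 and 3 are in force. All sequences refer to the iterations that are retained. Steps 1 and 2 of iteration $l$ do not depend on $z^l$, so their recursions remain valid after a repair. Put $\Delta^l=z^l-z^{l-1}$, so that $\Delta^0=0$ and

$$\hat z^l=z^l-(\Delta^l-\Delta^{l-1}).\tag{6}$$

The first three results hold for any points $z^l\in\mathbb X$, and hence for both algorithms.

**Lemma 7 (Local descent).** We have $\|v_i^l\|\le\sqrt2$. For $1\le k\le K$ and $x\in\mathbb X$,

$$
k\big(F_i(\bar z^k)-F_i(x)\big)\le\frac{11}2+\sum_{l=1}^k\Big(\langle v_i^l,\hat z^l-x\rangle-\frac1{10}\|v_i^l-v_i^{l-1}\|^2\Big).
$$

*Proof.* We drop the index $i$ from the vectors. All $w_t$, $p^l$ and $v^l$ are convex combinations of slopes and $0$, so their norms are at most $\sqrt2$.

Let $\zeta$ be a subgradient of $F_i$ at $\bar z^k$ with $\|\zeta\|\le1$, and put $\ell(y)=F_i(\bar z^k)+\langle\zeta,y-\bar z^k\rangle$. For $y\in\mathbb R^n$ and $y^+=P_{\mathbb X}y$, the definition of the slope and the projection inequality give

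$$\langle\xi_i(y),y-y^+\rangle=\|y-y^+\|,\qquad F_i(y^+)+\langle\xi_i(y),x-y^+\rangle\le F_i(x).$$

Therefore

$$\ell(y)\le F_i(y^+)+\|y-y^+\|\le F_i(x)+\langle\xi_i(y),y-x\rangle.$$

Take $y=\hat z^l+p-w_t$ with $p=p^{l-1}$. This gives

$$\ell(\hat z^l)-F_i(x)-\langle\xi_t,\hat z^l-x\rangle\le\langle\zeta-\xi_t,w_t-p\rangle.$$

Since $\xi_t=w_t+K(w_{t+1}-w_t)$, twice the right side equals

$$
\|\zeta-p\|^2-\|\zeta-w_t\|^2-\|w_t-p\|^2-K\big(\|w_{t+1}-p\|^2-\|w_t-p\|^2\big)+K\|w_{t+1}-w_t\|^2.
$$

The last term is at most $8/K$. Average over $t$, and use Jensen's inequality and the identity $w_K-p=v^l-p^l$. With $Q_l=\|p^l-p^{l-1}\|^2+\|v^l-p^l\|^2$, we obtain

$$
\ell(\hat z^l)-F_i(x)-\langle v^l,\hat z^l-x\rangle\le\tfrac12\big(\|\zeta-p^{l-1}\|^2-\|\zeta-p^l\|^2\big)-\tfrac12Q_l+\frac4K.\tag{7}
$$

Next, $v^l-v^{l-1}=(p^l-p^{l-1})+(v^l-p^l)-(v^{l-1}-p^{l-1})$. The triangle inequality for sequences and $(a+2b)^2\le5(a^2+b^2)$ give $\sum_{l\le k}\|v^l-v^{l-1}\|^2\le5\sum_{l\le k}Q_l$. By (6),

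$$\sum_{l\le k}\ell(\hat z^l)=kF_i(\bar z^k)-\langle\zeta,\Delta^k\rangle\ge kF_i(\bar z^k)-1.$$

Summing (7) proves the claim, with constant $1+\frac12+4$. ∎

The negative terms in Lemma 7 will absorb the averaging errors. Let $\bar v^l=\frac1V\sum_iv_i^l$ and $\beta_l=\frac1V\sum_i\|v_i^l-v_i^{l-1}\|$.

**Lemma 8 (Averaging error).** There are vectors $e^l$, with $e^0=0$, such that

$$
10d^l=\bar v^l+e^l-e^{l-1},\qquad\|e^l\|\le\frac{2\sqrt2}5,\qquad\sum_{l\le k}\|e^l\|^2\le\frac1{25}\sum_{l\le k}\beta_l^2.
$$

In particular, $\|d^l\|\le1$.

*Proof.* Averaging preserves means, so by induction the mean $\bar c^l$ of the $c_i^l$ satisfies $\bar c^l-\bar c^{l-1}=\bar v^l$. Put $e^l=c_1^l-\bar c^l$ and $E_l=\max_i\|c_i^l-\bar c^l\|$.

The matrix applied in Step 2, minus $\Pi$, is a product of three matrices with entries bounded by $1/(2V)$. Its entries are thus bounded by $1/(8V)$, and it annihilates constant vectors. Hence

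$$E_l\le\tfrac18(2E_{l-1}+E_{l-2}+\beta_l).$$

Since $\beta_l\le2\sqrt2$, induction gives $E_l\le2\sqrt2/5$. Taking Euclidean norms over $l\le k$ gives $\|E\|\le(3\|E\|+\|\beta\|)/8$, that is, $\|E\|\le\|\beta\|/5$. ∎

The suboptimality can now be bounded by a quantity that concerns only node 1:

$$\mathcal R_k(x)=\sum_{l=1}^k\Big(\langle d^l,z^l-x\rangle+\tfrac12\|\Delta^l\|^2\Big).$$

**Proposition 9 (Reduction to one node).** For $1\le k\le K$ and $x\in\mathbb X$,

$$k\big(F(\bar z^k)-F(x)\big)\le8+10\,\mathcal R_k(x).$$

*Proof.* By (6), Lemma 8 and summation by parts,

$$
\begin{aligned}
\sum_{l\le k}\langle\bar v^l,\hat z^l-x\rangle={}&10\sum_{l\le k}\langle d^l,z^l-x\rangle-\langle e^k,z^k-x\rangle-\langle\bar v^k,\Delta^k\rangle\\
&+\sum_{l<k}\big(\langle e^l,\Delta^{l+1}\rangle+\langle\bar v^{l+1}-\bar v^l,\Delta^l\rangle\big).
\end{aligned}
$$

The two boundary terms total at most $2\sqrt2/5+\sqrt2<2$. The last sum is at most

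$$
\frac65\Big(\sum_{l\le k}\beta_l^2\Big)^{1/2}\Big(\sum_{l\le k}\|\Delta^l\|^2\Big)^{1/2}\le\frac1{10}\sum_{l\le k}\beta_l^2+5\sum_{l\le k}\|\Delta^l\|^2.
$$

Average Lemma 7 over the nodes and use $\beta_l^2\le\frac1V\sum_i\|v_i^l-v_i^{l-1}\|^2$. ∎

The next lemma is the key step. To satisfy a new cut, the minimizer must travel far, change the existing slacks appreciably, or admit a tuple with a larger barrier value. Each alternative raises the minimum.

**Lemma 10 (Progress from one cut).** Let $x$ minimize $\Theta=\langle D,\cdot\rangle+\Psi$ over $\mathbb Y$, and suppose that $f(x,u)>\delta/2$. Storing the cut $u$ increases the minimum by at least $\kappa$.

*Proof.* Let $u\in\mathbb U_j$. Denote the new function by $\Theta'$ and its minimizer by $x'\in\mathbb Y$. Let $S$ be a tuple of old records that attains $\Gamma_j$ at the midpoint $x''=(x+x')/2$. Let $\Theta_S$ be $\Theta$ with $\Gamma_j$ replaced by $\Gamma_S$. Then

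$$\Theta_S(x)\le\Theta(x)\le\Theta(x'')=\Theta_S(x'').$$

For $a\in S$, write $s_a=s_a(x)$, $s_a'=s_a(x')$ and $t_a=|s_a-s_a'|/(s_a+s_a')$. The slacks are concave and the other barriers are convex, so

$$
\begin{aligned}
\Theta_S(x')-\Theta(x)&\ge\Theta_S(x')+\Theta_S(x)-2\Theta_S(x'')\\
&\ge\tfrac14\|x-x'\|^2+\mu\sum_{a\in S}\ln\frac{(s_a+s_a')^2}{4s_as_a'}\\
&\ge\tfrac14\|x-x'\|^2+\mu\sum_{a\in S}t_a^2.
\end{aligned}\tag{8}
$$

The last step uses $-\ln(1-t^2)\ge t^2$.

Write $b(u)=\sum_{a\in S}\lambda_ab(u_a)$, and let $s'=\delta/2-f(x',u)\ge\delta/2$ be the slack of the new cut at $x'$. Replacing $a$ by the new cut multiplies the modulus of the determinant by $|\lambda_a|$. The tuple $S$ also remains available. Hence

$$
\Theta'(x')-\Theta_S(x')\ge\mu\ln\max\Big\{1,\ \max_{a\in S}\frac{|\lambda_a|s_a'}{s'}\Big\}.\tag{9}
$$

Suppose that $\Theta'(x')-\Theta(x)<\kappa$. All terms on the right of (8) and (9) are nonnegative, so each is below $\kappa$. By (3), Cauchy–Schwarz and $e^{1/25}<1.05$,

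$$
r\|x-x'\|\le\frac\delta{10q},\qquad\sum_{a\in S}t_a\le\frac15,\qquad|\lambda_a|s_a'\le1.05\,s'.
$$

It follows that $|s_a-s_a'|\le2t_as_a'/(1-t_a)\le\frac52t_as_a'$. Since $s'$ and all $s_a'$ are at least $\delta/2$, we also have $1+\sum_a|\lambda_a|\le4.1\,qs'/\delta$.

Every $\varphi\in\mathcal H_j$ satisfies $\varphi(u)=\sum_a\lambda_a\varphi(u_a)$. Applying (2) at $u$ and at each $u_a$ therefore gives

$$
\begin{aligned}
f(x,u)-f(x',u)&\le\sum_{a\in S}|\lambda_a||s_a-s_a'|+r\|x-x'\|\Big(1+\sum_{a\in S}|\lambda_a|\Big)\\
&\le0.525\,s'+0.41\,s'<s'.
\end{aligned}
$$

This says that $f(x,u)<\delta/2$, a contradiction. ∎

**Lemma 11 (Cuts reduce $\mathcal R_k$).** Consider Algorithm 1 after $k\ge0$ retained iterations, possibly during the repair of iteration $k+1$. If $\nu$ cuts have been stored, then every feasible $x$ satisfies

$$\mathcal R_k(x)\le\tfrac72-\kappa\nu.$$

*Proof.* Define

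$$P=\langle D,x\rangle+\Psi_{\max}-\min_{\mathbb Y}\big(\langle D,\cdot\rangle+\Psi\big).$$

By (4) and $x\in\mathbb Y$, we always have $P\ge0$, and initially $P\le1$.

Each cut is stored directly after a move. The visited point is then the current minimizer, and it violates the cut by more than $\delta/2$. By Lemma 10, the cut lowers $P$ by at least $\kappa$.

Consider a move of length $h$ in iteration $l$, visiting $y$. The new minimum is attained at $y$, and the old minimum is at most the old value at $y$. Thus $P_{\rm old}-P_{\rm new}$ is at least

$$
h\langle d^l+y-z^{l-1},y-x\rangle=h\langle d^l,y-x\rangle+\frac h2\big(\|y-z^{l-1}\|^2+\|y-x\|^2-\|z^{l-1}-x\|^2\big).\tag{10}
$$

In a completed iteration, the lengths sum to $1$ and $z^l=\sum hy$. By Jensen's inequality, the quantities (10) then sum to at least

$$\langle d^l,z^l-x\rangle+\tfrac12\big(\|\Delta^l\|^2+\|z^l-x\|^2-\|z^{l-1}-x\|^2\big).$$

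In an unfinished iteration they sum to at least $-2$. No cut is stored among discarded moves, so restoring $D$ also restores $P$. Summing along the retained history gives $\mathcal R_k(x)-\frac12-2+\kappa\nu\le1$. ∎

**Lemma 12 (Length of the search in a repair).** Each bisection over $h$ ends after at most $\lceil\log_2(4/\delta)\rceil$ maximizations.

*Proof.* The objective in (5) is $\Theta+h\Omega$. Here $\Theta$ is $1$-strongly convex, and $\Omega=\langle d^k,\cdot\rangle+\frac12\|\cdot-z^{k-1}\|^2$ is convex and $2$-Lipschitz on $\mathbb X$. Adding the strong convexity inequalities at two minimizers gives

$$\|y(h)-y(h')\|^2\le|h-h'|\,|\Omega(y(h))-\Omega(y(h'))|.$$

Hence $y(\cdot)$ and $g(y(\cdot))$ are $2$-Lipschitz. Until it succeeds, the search maintains an interval with value at most $\delta/2$ at one end and above $\delta$ at the other. Such an interval has length greater than $\delta/4$. ∎

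We can now prove the main result.

**Theorem 13 (Cost, optimality and feasibility of Algorithm 1).** Let Assumptions 1 and 3 hold. For any $(N,q,r)$-model, $K\in\mathbb N$ and $\delta\in(0,1]$, all nodes return the same point $x_{\rm out}\in\mathbb X$, and the following hold.

- **(a)** The algorithm uses at most $8\tau K$ rounds and $2K^2$ objective subgradients per node. The whole network performs at most $M\big(9+\log_2(K/\delta)\big)$ maximizations, where
$$M=\Big\lceil250\,q^2\Big(N\ln\frac{10}\delta+\frac{8r^2}{\delta^2}\Big)\Big\rceil.$$
- **(b)** $F(x_{\rm out})-F^*\le43/K$.
- **(c)** $\max_{u\in\mathbb U}f(x_{\rm out},u)\le\delta$.

*Proof.* We first show by induction that either $k_0=0$ or $g(\bar z^{k_0})\le\delta$. A successful verification preserves this property.

After a failed verification, the chosen $l$ satisfies $g(\bar z^l)>\delta$, and either $l=1$ or $g(\bar z^{l-1})\le\delta$. By convexity, the tentative point has $g(z^l)>\delta$. This point is the first trial point $y(1)$ of the repair, so every repair stores a cut. Every move of positive length in a repair visits a point with $g\le\delta$. A completed repair therefore gives $g(z^l)\le\delta$, and hence $g(\bar z^l)\le\delta$.

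(i) There are at most $M$ failed verifications and at most $\lceil K/L\rceil\le M$ successful ones. A failure discards at most $L-1\le K/M$ iterations. So at most $2K$ iterations are executed, each using $4\tau$ rounds and $K$ subgradients per node.

The maximizations are counted as follows:

- at most $2M$ for the verification tests;
- at most $M\lceil\log_2K\rceil$ for the searches over $l$;
- at most $M$ for the passes that complete a repair;
- at most $M(2+\lceil\log_2(4/\delta)\rceil)$ for the passes that store a cut, by Lemma 12.

Their sum is at most the bound in (a).

(ii) Let $x^*$ solve (1), and let the output be $\bar z^k$. If the algorithm halts at the $M$-th cut, then $\kappa\nu\ge5$, and Lemma 11 gives $\mathcal R_k(x^*)<0$. Since $\mathcal R_0=0$, we have $k\ge1$, so the output is well defined. For either kind of termination, Proposition 9 and Lemma 11 give

$$k\big(F(\bar z^k)-F^*\big)\le43-10\kappa\nu.$$

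Either $k=K$ or the right side is negative. This proves (b).

(iii) The output is either $\bar z^{k_0}$ with $k_0=K$, or the point $\bar z^{l-1}$ of a failed verification. Both were shown above to satisfy $g\le\delta$. ∎

**Proposition 14 (Guarantees of Algorithm 2).** Under Assumptions 1 and 3, Algorithm 2 returns a $(38/K,\delta)$-solution. It uses at most $4\tau K$ rounds, $K^2$ subgradients per node, and $K^2+16/\delta^2$ maximizations in total.

*Proof.* Let $x$ be feasible. At a Polyak step, convexity gives $\langle\zeta,y-x\rangle\ge g(y)>\delta$. So $\zeta\ne0$, and $\|y-x\|^2$ decreases by at least $g(y)^2/\|\zeta\|^2>\delta^2$. In particular, every while loop ends.

The step from a marked point $y$ increases $\|y-x\|^2$ by at most $-\frac2K\langle d^k+y-z^{k-1},y-x\rangle+4/K^2$. Let $\nu_k$ count the Polyak steps in iteration $k$. Let $P_k=\frac12\|y-x\|^2+\frac12\|z^k-x\|^2\in[0,1]$ be evaluated at its end. The identity (10) and Jensen's inequality give

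$$\langle d^k,z^k-x\rangle+\tfrac12\|\Delta^k\|^2+\tfrac12\delta^2\nu_k\le P_{k-1}-P_k+2/K.$$

Thus $\nu_k\le8/\delta^2$, and the total $\nu$ never exceeds $16/\delta^2$. There is one further maximization per marked point.

Summing over the iterations gives $\mathcal R_k(x)\le3-\delta^2\nu/2$. By Proposition 9, $k(F(\bar z^k)-F^*)\le38-5\delta^2\nu$, which is negative at an early stop. The output is an average of marked points, so it satisfies $g\le\delta$. ∎

**Corollary 15 (Exact feasibility).** Suppose that a number $\sigma\in(0,1]$ with $\min_{\mathbb X}g\le-\sigma$ is known. Run either algorithm on the constraint $f+\delta$ with $\delta=\sigma/K$. The output is feasible for (1) and has suboptimality at most $44/K$.

*Proof.* The shift does not affect (2). If $g(\bar x)\le-\sigma$, then $x^*+(\bar x-x^*)/K$ satisfies the shifted constraint and has objective value at most $F^*+1/K$. Apply Theorem 13 or Proposition 14. ∎

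## 4. Examples and lower bounds

### 4.1. Polynomial and smooth dependence on the index

Suppose that $f(x,\cdot)$ is a polynomial of degree at most $p$ for every $x$. The space of these polynomials gives a model with $N=1$, $q\le\binom{m+p}m$ and $r=0$. Theorem 13 then requires

$$O\big(q^2\log(10/\delta)\log(2K/\delta)\big)$$

maximizations. The constraints in both numerical examples of [1] are polynomial in the index.

For general smoothness $\alpha>0$, put $\alpha_0=\lceil\alpha\rceil-1$. Let $[\varphi]_\alpha$ be the largest $(\alpha-\alpha_0)$-Hölder constant among the partial derivatives of $\varphi$ of order $\alpha_0$. Call $f$ *$(\alpha,\Lambda)$-smooth in the index* if $\mathbb U\subset[0,1]^m$, $f$ is defined on $\mathbb X\times[0,1]^m$, and

$$[f(x,\cdot)-f(x',\cdot)]_\alpha\le\Lambda\|x-x'\|\qquad\text{for all }x,x'\in\mathbb X.$$

For $\alpha=1$, this holds whenever $\nabla_xf$ is $\Lambda$-Lipschitz in $u$. No concavity in $u$ is required. Define

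$$\mathcal M(\delta)=\min\big\{\delta^{-2},\ (\Lambda/\delta)^{2m/(m+2\alpha)}\big\}.$$

**Corollary 16 (Smooth index dependence).** Let $f$ be $(\alpha,\Lambda)$-smooth in the index, with $\Lambda>0$, and let $\varepsilon,\delta\in(0,1]$. Algorithm 1 finds an $(\varepsilon,\delta)$-solution with $O(\tau/\varepsilon)$ rounds, $O(\varepsilon^{-2})$ subgradients per node, and at most

$$C_{m,\alpha}\,\big(1+\mathcal M(\delta)\big)\,\log\frac{10}\delta\,\log\frac2{\varepsilon\delta}$$

maximizations in total.

*Proof.* Take $K=\lceil43/\varepsilon\rceil$. The $(1,1,1)$-model gives the bound with $\delta^{-2}$. For the other bound, partition $\mathbb U$ by cubes of side $1/p$ and use polynomials of degree at most $\alpha_0$. Taylor's theorem gives a model with

$$N\le p^m,\qquad q\le\tbinom{m+\alpha_0}m,\qquad r=C'_{m,\alpha}\Lambda p^{-\alpha}.$$

Choose $p=\lceil(\Lambda/\delta)^{2/(m+2\alpha)}\rceil$ and apply Theorem 13. ∎

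For example, a Lipschitz scalar index requires $\widetilde O(\delta^{-2/3})$ maximizations. More generally, the violation decays with exponent $\frac12+\frac\alpha m$ in the number of maximizations, up to logarithms. The exponent in [1] is $\frac12$.

### 4.2. Comparison with lower bounds

We consider deterministic algorithms with arbitrary messages and arbitrary local computation. Node $i$ learns $F_i$ only from an oracle for values and subgradients. In one *parallel step*, each node may call this oracle once.

The constraint is learned only through *index queries*. Such a query is either a maximization at a chosen $x$ or a probe of a chosen $u$. It reveals the index and the entire function $f(\cdot,u)$. Algorithm 1 fits this model, with $Nq\le M$ probes in addition to its maximizations.

**Theorem 17 (Optimality of the three exponents).** Fix $V\ge2$, $\tau$, $m$, $\alpha$, $\Lambda>0$ and $\varepsilon,\delta\in(0,1]$. Suppose that an algorithm returns an $(\varepsilon,\delta)$-solution for every strictly feasible instance that satisfies Assumptions 1 and 3 and is $(\alpha,\Lambda)$-smooth in the index. Suppose also that its number of oracle calls is bounded independently of $n$. Then, in the worst case, it uses

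- **(a)** at least $c_{m,\alpha}\mathcal M(\delta)-1$ index queries, where $c_{m,\alpha}>0$;
- **(b)** at least $1/(16\varepsilon^2)-1$ parallel steps;
- **(c)** at least $\tau\big(1/(9\varepsilon)-2\big)$ rounds.

*Proof.* Let $\mathbb X$ be the ball of radius $1/2$ about the origin, in a sufficiently large dimension. We choose orthonormal vectors $\omega_1,\dots,\omega_J$ as the algorithm runs. Each is orthogonal to all points queried up to the moment of its choice. Those still unchosen at termination are also taken orthogonal to the output $x_{\rm out}$ of node 1. In each part we check that the answers depend only on vectors already chosen, so that they agree with the final instance.

Fix $\frac1{2\sqrt J}\ge\theta_1>\dots>\theta_J\ge\frac1{4\sqrt J}$. The point $x^\circ=-\frac1{2\sqrt J}\sum_j\omega_j$ lies in $\mathbb X$ and satisfies $\langle\omega_j,x^\circ\rangle+\theta_j\le0$ for all $j$.

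(i) Take $F_i=0$, and divide $\mathbb U=[0,1]^m$ into $J=p^m$ equal cubes. Fix a smooth function $\psi\ge0$ with maximum $1$ and compact support in $(0,1)^m$. Let $\psi_j$ be its rescaled copy on cube $j$, and set

$$
f(x,u)=\rho\sum_{j=1}^J\psi_j(u)\big(\langle\omega_j,x\rangle+\theta_j\big)-\delta,\qquad\rho=\min\Big\{1,\frac\Lambda{2[\psi]_\alpha p^\alpha}\Big\}.
$$

The supports are disjoint, so $\|\nabla_xf\|\le1$ and $f$ is $(\alpha,\Lambda)$-smooth in the index. Also $g(x^\circ)\le-\delta$.

The cubes are numbered adaptively. List the queries of the network in time order. If query $j$ probes an unnumbered cube, give that cube the number $j$. Otherwise give the number $j$ to any unnumbered cube. Then choose $\omega_j$.

The answer to a probe is now determined. In a maximization, cube $j$ attains the value $\rho\theta_j-\delta$, which exceeds every value on later cubes. That answer is therefore determined as well.

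If there are fewer than $J$ queries, then $\omega_J\perp x_{\rm out}$ and $g(x_{\rm out})\ge\rho/(4\sqrt J)-\delta$. This exceeds $\delta$ provided that

$$p^{m/2}<\frac1{8\delta}\qquad\text{and}\qquad p^{\alpha+m/2}<\frac\Lambda{16[\psi]_\alpha\delta}.$$

The largest such $p$ gives (a). If no $p\ge1$ qualifies, then $\mathcal M(\delta)$ is bounded in terms of $m$ and $\alpha$, and (a) holds for small $c_{m,\alpha}$.

(ii) Take $f=-1$ and $F_i(x)=\max_j(\langle\omega_j,x\rangle+\theta_j)$ for every $i$, where $J-1$ bounds the number of parallel steps. Choose $\omega_j$ once the queries of step $j$ are known. At these points, only indices up to $j$ can attain the maximum. Finally, $F^*\le F(x^\circ)\le0$ and $F(x_{\rm out})\ge1/(4\sqrt J)$. This proves (b).

(iii) Let $A^t=\Pi$ when $\tau$ divides $t$, and $A^t=I$ otherwise. Assumption 1 holds. A run of at most $Q$ rounds has at most $J-1$ periods, where $J=\lfloor Q/\tau\rfloor+2$, within each of which the nodes are isolated.

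Take $f=-1$. Put $x_0=1/(2\sqrt J)$ and $x_j=\langle\omega_j,x\rangle$, and define

$$F_i(x)=\Big(\frac12\sum_{j\in[J],\ j\equiv i\ (\mathrm{mod}\ 2)}(x_j-x_{j-1})^2\Big)^{1/2}.$$

These functions are convex and $1$-Lipschitz, and they all vanish at $-x^\circ$. The oracle returns the gradient where $F_i>0$, and $0$ elsewhere.

In period $j$, first simulate the nodes with $i\not\equiv j$. Their terms with index above $j$ vanish at their queries, so their answers depend only on $\omega_1,\dots,\omega_{j-1}$. Then choose $\omega_j$ and simulate the other nodes. Their answers depend only on $\omega_1,\dots,\omega_j$. This order of simulation is legitimate because the nodes are isolated.

At the output $x_J=0$, so $\sum_j(x_j-x_{j-1})^2\ge x_0^2/J=1/(4J^2)$. Each parity class contains at least $V/3$ nodes. Hence $F(x_{\rm out})\ge1/(3\sqrt8J)\ge1/(9J)$, which proves (c). ∎

Taking $\Lambda$ large in (a) shows that, without a bound on the index smoothness, Algorithm 2 is optimal up to constants in all three counts whenever $\delta\le\varepsilon$.

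## 5. Conclusion

For the distributed SIP of [1], the suboptimality can decay like the reciprocal of the number of rounds, with no Slater point and any prescribed violation. At the same time, the number of global maximizations is governed by the smoothness and dimension of the index, with optimal exponent $2m/(m+2\alpha)<2$.

Some questions remain open. The upper and lower bounds on maximizations differ by two logarithmic factors. The lower bounds cover deterministic algorithms in high dimension, and the round bound is a worst case over networks with a given mixing time. We also do not know whether the maximization count of Algorithm 1 can be reached with the memory and local work of Algorithm 2.
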